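\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Ksf}{\mathsf K}
\newcommand{\Nsf}{\mathsf N}
\newcommand{\Qsf}{\mathsf Q}
\newcommand{\Ssf}{\mathsf S}
\newcommand{\Tsf}{\mathsf T}
\newcommand{\qsf}{\mathsf q}
\newcommand{\ssf}{\mathsf s}
\newcommand{\Df}{D_{\mathrm f}}
\newcommand{\Dco}{D_{\mathrm c}}
\newcommand{\Du}{D_{\mathrm u}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

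\begin{document}

\title{The Price of Forwarding Switches in\\ Topological Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wan, Ji and Caire showed that the optimal shared-bus scheme for coded distributed computing remains optimal on a fat-tree whose switches only forward. This paper studies how far that principle extends. We keep their model: one round of transmission, with the load of a link equal to the sum of its two directions. For any prescribed file placement, coding improves the max-link load of the best uncoded scheme by at most a factor of two, even if the switches compute. We construct placements on $\Ksf\to\infty$ servers for which coding reduces the bus load by a factor polynomial in $\Ksf$, and computing switches gain a factor $2-o(1)$. Yet no code on any forwarding network gains more than a factor $1+o(1)$. We then consider decentralized data shuffling with uncoded storage, and determine its optimal worst-case max-link load on forwarding networks to within $5/\sqrt{\Ksf}$ batches, for every storage size. For a fixed integer storage of $m\ge3$ batches, the load tends to $1+1/(m-1)$, whereas the known converse gives $1+1/m$. The lower bounds cover nonlinear codes.
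\end{abstract}

\section{Introduction}
\label{sec:intro}

Platforms such as MapReduce~\cite{dean} spend much of their time moving intermediate results between servers. Coded Distributed Computing (CDC), introduced by Li et al.~\cite{li}, uses repeated computation to create coded multicast opportunities. It reduces the traffic on a common bus in proportion to the computation load. CDC has since been studied with prescribed file placements~\cite{wangwu} and on ring networks~\cite{ring}.

Wan, Ji and Caire~\cite{wjc} replaced the bus by a network of switches that cannot compute, and minimized the load of the busiest link. Their converse adds the smallest possible upload to the smallest possible download. Their scheme attains this cut-set bound on the fat-tree of~\cite{alfares}, so the bus gain is fully preserved and computing switches would be of no use. They close by suggesting that the scheme extends to other problems, and name decentralized data shuffling~\cite{shuffle}.

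The achievability in~\cite{wjc} rests on a special property of the code in~\cite{li}: each server needs to hear exactly as many bits as it lacks. Other good bus codes align interference across several senders. A receiver must then also hear the packets that cancel this interference. On a bus it hears them for free, but on a switch network they occupy its link. We ask how much of the bus gain survives this cost, under the best possible code and topology. Our contributions are the following.
\begin{itemize}
\item We show that, over all prescribed placements, the worst-case ratio between the max-link loads of forwarding and computing switches is exactly two. The upper bound is a short matching argument. The lower bound comes from explicit MapReduce jobs whose bus gain is $\Omega(\Ksf^{1/68})$, and whose gain on every forwarding network tends to one.
\item We characterize the max-link load of decentralized data shuffling on forwarding networks, under uncoded storage, up to an additive $5/\sqrt{\Ksf}$. The converse shows that the upload saved by alignment is paid back in download, up to this error. With a storage of two batches the load tends to $7/4$, while computing switches achieve $5/3$.
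\end{itemize}
These results do not contradict the theorem of~\cite{wjc}, in which the placement is freely designed. They show that its transfer from the bus to the fat-tree can fail completely once the placement is constrained.

The closest earlier converses concern index coding. Locally decodable index codes~\cite{hl,nkld} limit what a receiver downloads from a single sender that knows all the data. In embedded index coding~\cite{pw} the receivers are also the senders. For that model, Haviv~\cite{haviv} proved a quadratic loss when each receiver may listen to only one sender. Here a receiver may listen to any number of senders and pays for what it hears. Our example adapts the polynomial constructions of graphs with low minrank and no short odd cycles in~\cite{gh}, which answer a question of~\cite{cpr}. Its use of antipodal pairs in subcubes is inspired by~\cite{ams}. Our shuffling converse builds on the random-ordering argument of coded caching~\cite{yma} and on the proof of Shearer's inequality~\cite{shearer}.

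\paragraph*{Notation convention}
We write $[n]=\{1,\ldots,n\}$, and $|\cdot|$ for the size of a set or the length of a string. Sets are calligraphic and system parameters are sans-serif. Inside an entropy, a set of bits stands for the values of those bits.

\section{System Model}
\label{sec:model}

\subsection{Topological Coded Distributed Computing in~\cite{wjc}}
There are $\Ksf$ servers, $\Nsf$ files and $\Qsf$ output functions, each function being assigned to $\ssf$ servers. A server that stores file $n$ computes the intermediate values $v_{1,n},\ldots,v_{\Qsf,n}$. These are independent uniform strings of $\Tsf$ bits. A server assigned function $q$ must recover $v_{q,n}$ for every $n$. The computation load $r$ is the average number of copies of a file, and communication loads are normalized by $\Qsf\Nsf\Tsf$.

Let $L^\star(r)$ be the optimal bus load of~\cite{li}. It is proved in~\cite{wjc} that, when the placement can be chosen, the optimal max-link load at integer $r$ is
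\begin{equation}
\frac{L^\star(r)}{\Ksf}+\frac{\ssf}{\Ksf}\Big(1-\frac r\Ksf\Big).
\label{eq:wjc}
\end{equation}

\subsection{Forwarding and Computing Switches}
We describe a job with a prescribed placement by a set $\Omega$ of independent uniform bits. Server $k$ stores $\Cc_k\subseteq\Omega$ and wants $\Dc_k\subseteq\Omega\setminus\Cc_k$. Every bit is stored somewhere.

Each server has one link to the network. Server $k$ uploads a string $X_k$, which is an arbitrary function of $\Cc_k$. It then downloads a string $Y_k$, and must recover $\Dc_k$ from $(Y_k,\Cc_k)$ without error. All lengths are fixed in advance. We write $X=(X_1,\ldots,X_\Ksf)$ and distinguish three kinds of schemes.
\begin{itemize}
\item With \emph{computing} switches, $Y_k$ is any function of $X$.
\item With \emph{forwarding} switches, $Y_k$ is a concatenation of strings $Y_{k,j}$, $j\ne k$, where $Y_{k,j}$ is a fixed substring of $X_j$. This is the model of~\cite{wjc}. Our converses use only that $Y_{k,j}$ is a function of $X_j$.
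\item An \emph{uncoded} scheme is a forwarding scheme in which each $X_k$ is a list of bits of $\Cc_k$.
\end{itemize}

In every topology, the link of server $k$ carries $|X_k|+|Y_k|$ bits. Hence the max-link load is at least
\begin{equation}
\max_{k\in[\Ksf]}\big(|X_k|+|Y_k|\big).
\label{eq:load}
\end{equation}
A single switch attains this value. So does the $t$-ary fat-tree, by the splitting used in~\cite{wjc}. Cut the data into $t^2/4$ equal slices, and let each core act as the single switch for one slice. An upper link then carries at most the average of $|X_k|+|Y_k|$ over the server positions below it. Only the cores ever need to compute.

We therefore define $\Dco\le\Df\le\Du$ as the infima of the normalized value of~\eqref{eq:load} over the three kinds of schemes and over the data length. The bus load $L$ is the infimum of the normalized value of $\sum_k|X_k|$ when every server hears all of $X$.

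\subsection{Topological Decentralized Data Shuffling}
In the problem of~\cite{shuffle}, a dataset of $\Ksf\qsf$ equally long units, made of independent uniform bits, is partitioned into $\Ksf$ batches of $\qsf$ units. A batch has $\Ssf$ bits. Each server \emph{owns} one batch and must store all of it. Its storage is uncoded and holds at most $m\Ssf$ bits in total, where $1\le m\le\Ksf$.

In each epoch a new partition is announced, and every server must recover its new batch. It then updates its storage from what it has stored and received, without knowing the next partition. We let the servers communicate as in the previous subsection. We write $\Df(m)$ and $\Dco(m)$ for the optimal max-link loads, in the worst case over epochs and partitions, normalized by $\Ssf$.

For integer $m$, \cite[Theorem~1]{shuffle} bounds the bus load per server from below by $\frac{\Ksf-m}{m(\Ksf-1)}$. Adding the minimum download, as in~\eqref{eq:wjc}, gives the cut-set bound
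\begin{equation}
\Big(1+\frac1m\Big)\frac{\Ksf-m}{\Ksf-1}.
\label{eq:cutset}
\end{equation}

\section{Main Results}
\label{sec:main}

We repeatedly use the following fact. If $\Ec\subseteq\Ec'$ are sets of bits and $\Ec'\setminus\Ec$ is disjoint from a set of bits $\Vc$, then for every random variable $Y$,
\begin{equation}
I(Y;\Vc\mid\Ec)\le I(Y;\Vc\mid\Ec').
\label{eq:mono}
\end{equation}
Indeed, $H(\Vc\mid\Ec)=H(\Vc\mid\Ec')$ by independence, while $H(\Vc\mid Y,\Ec')\le H(\Vc\mid Y,\Ec)$. By the chain rule, it follows that $I(Y;\bigcup_k\Vc_k)\ge\sum_kI(Y;\Vc_k)$ for disjoint sets $\Vc_k$.

\subsection{The Largest Loss from Forwarding}

\begin{thm}
\label{thm:two}
For every prescribed placement and every assignment of output functions, $\Du\le2\Dco$. In particular, $\Df\le2\Dco$.
\end{thm}
\begin{IEEEproof}
Take a scheme with computing switches in which $|X_k|+|Y_k|\le\Delta$ for all $k$, with $\Delta$ an integer. Decodability gives $|\Dc_k|\le|Y_k|$.

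For $\Sc\subseteq[\Ksf]$, let $\Omega_\Sc$ be the set of wanted bits that are stored only in $\Sc$. Let $\Ac\subseteq\Omega_\Sc$ consist of those wanted by some server outside $\Sc$. Given $\Omega\setminus\Ac$, the storage and uploads of all servers outside $\Sc$ are constant. These servers recover $\Ac$, so $|\Ac|\le\sum_{k\in\Sc}|X_k|$. Every other bit of $\Omega_\Sc$ is wanted inside $\Sc$. Hence
\[
|\Omega_\Sc|\le\sum_{k\in\Sc}\big(|X_k|+|Y_k|\big)\le\Delta|\Sc|.
\]
By Hall's theorem, each wanted bit can be assigned to a server storing it, with at most $\Delta$ bits per server. Each server uploads its assigned bits, and the switch copies them to the servers that want them. Link $k$ carries at most $\Delta+|\Dc_k|\le2\Delta$ bits.
\end{IEEEproof}

We next show that the factor two cannot be improved, even when $\ssf=1$. Let $\Ksf=\Nsf=\Qsf=2^d$, and label servers, files and functions by $\mathbb F_2^d$. Server $x$ is assigned function $x$. In the \emph{ball placement} of radius $\rho$, it stores the files within Hamming distance $\rho$ of $x$. Thus $r=\sum_{i\le\rho}\binom di$.

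\begin{thm}
\label{thm:ball}
Let $\rho\ge1$ and $d\ge7\rho$ be integers, and put $\epsilon=\exp(-\rho^2/(2d))$. For the ball placement, the uncoded bus load is at least $1-\epsilon$, whereas
\begin{gather}
L\le2\epsilon,\qquad \Dco\le\frac{1+2\epsilon}{\Ksf},\label{eq:ballach}\\
\frac{2(1-\epsilon)}{\Ksf}\le\Df\le\Du\le\frac2\Ksf.\label{eq:ballconv}
\end{gather}
\end{thm}

For $d=7\rho$ we have $\epsilon\le\Ksf^{-1/68}$. For $\rho=\lfloor d^{2/3}\rfloor$ we have $\epsilon\to0$ and $r=\Ksf^{o(1)}$. In both cases $\Df/\Dco\to2$ and $\Du/\Df\to1$ as $d\to\infty$.

\begin{IEEEproof}
Since $d/2-3\rho\ge\rho/2$, Hoeffding's inequality shows that
\begin{equation}
\text{a ball of radius $3\rho$ has at most $\epsilon\Ksf$ points.}
\label{eq:small}
\end{equation}
The uncoded bus load is therefore $1-r/\Ksf\ge1-\epsilon$. Sharing the transmission of each intermediate value equally among its $r$ holders gives $\Du\le2/\Ksf$.

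{\it Achievability.}
Let $\mathbb F$ be a field of odd prime order greater than $d$. Represent each intermediate value by a string over $\mathbb F$ whose length is a multiple of $\Ksf$. The rounding loss vanishes as $\Tsf\to\infty$. We describe the code for one symbol position.

Fix $z\in\mathbb F_2^d$ of weight $j>\rho$, and define $f(y)=v_{y+z,y}$. Server $x$ wants $f(x+z)$, and knows $f$ on the ball of radius $\rho$ around $x$. As $z$ varies, this accounts for all missing values.

Let $(\tau_uf)(y)=f(y+u)$ and $A=\sum_{i:z_i=1}\tau_{e_i}$, where $e_i$ is the $i$-th unit vector. The characters $\chi_\xi(y)=(-1)^{\langle\xi,y\rangle}$ form a basis of the functions $\mathbb F_2^d\to\mathbb F$. With $w=|\{i:\xi_i=z_i=1\}|$, they satisfy
\[
A\chi_\xi=(j-2w)\chi_\xi,\qquad\tau_z\chi_\xi=(-1)^w\chi_\xi.
\]
The elements $j-2w$, $0\le w\le j$, are distinct in $\mathbb F$. By interpolation, $\tau_z=G(A)$ for some polynomial $G$.

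Let $\Ic$ be the set of the $\rho$ integers in $[\frac{j-\rho}2,\frac{j+\rho}2)$, and put $\Pi(\lambda)=\prod_{w\in\Ic}(\lambda-j+2w)$. Dividing $G$ by $\Pi$ gives
\begin{equation}
\tau_zf=G_1(A)\Pi(A)f+G_0(A)f,\qquad\deg G_0<\rho.
\label{eq:division}
\end{equation}
A polynomial in $A$ of degree at most $\rho$ reads $f$ only within distance $\rho$. Server $x$ can therefore compute both $(\Pi(A)f)(x)$ and $(G_0(A)f)(x)$.

The rank of $\Pi(A)$ is the number of $\xi$ with $w\notin\Ic$. For uniform $\xi$, the variable $w$ is binomial with parameters $j$ and $1/2$. By Hoeffding's inequality the rank is at most
\[
2e^{-\rho^2/(2j)}\Ksf\le2\epsilon\Ksf.
\]
Let $\Uc$ index a row basis of $\Pi(A)$. Each server $x\in\Uc$ uploads $(\Pi(A)f)(x)$, and these symbols determine all of $\Pi(A)f$. On a bus, every server now decodes by~\eqref{eq:division}. A computing switch instead sends the single symbol $(G_1(A)\Pi(A)f)(x)$ to each server $x$.

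Since $\Pi(A)$ commutes with translations, every translate of $\Uc$ also indexes a row basis. We use each of the $\Ksf$ translates for a fraction $1/\Ksf$ of the symbol positions. Summing over $z$, each server uploads at most $2\epsilon\Ksf\Tsf$ bits and downloads at most $\Ksf\Tsf$ bits, up to rounding. Dividing by $\Ksf^2\Tsf$ gives~\eqref{eq:ballach}.

{\it Converse.}
Consider any forwarding scheme. Let $\Fc_k$ be the bits of the values $v_{k,y}$ with $y$ at distance greater than $3\rho$ from $k$. These sets are disjoint, and $|\Fc_k|\ge(1-\epsilon)\Ksf\Tsf$ by~\eqref{eq:small}. Split $Y_k$ into $Y_k'$, which comes from servers at distance greater than $2\rho$ from $k$, and the remainder $Y_k''$.

Both $Y_k''$ and $\Cc_k$ depend only on files within distance $3\rho$ of $k$. Given $\Omega\setminus\Fc_k$, the string $Y_k'$ must therefore determine $\Fc_k$. This gives $|Y_k'|\ge|\Fc_k|$, that is,
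\[
|Y_k''|\le|Y_k|-|\Fc_k|.
\]
The senders of $Y_k'$ share no file with $k$, so $(Y_k',\Fc_k)$ is independent of $\Cc_k$. Hence
\begin{align*}
|\Fc_k|=I(Y_k',Y_k'';\Fc_k\mid\Cc_k)&\le I(Y_k';\Fc_k)+|Y_k''|\\
&\le I(X;\Fc_k)+|Y_k|-|\Fc_k|.
\end{align*}
By~\eqref{eq:mono}, $\sum_kI(X;\Fc_k)\le H(X)\le\sum_k|X_k|$. Thus
\[
\sum_k\big(|X_k|+|Y_k|\big)\ge2\sum_k|\Fc_k|\ge2(1-\epsilon)\Ksf^2\Tsf,
\]
and averaging over the $\Ksf$ links proves~\eqref{eq:ballconv}.
\end{IEEEproof}

\subsection{Optimal Max-link Load of Data Shuffling}

For integers $u\ge0$, let $\omega(u)=1/\max\{u,1\}$. Let $\phi$ be the lower convex envelope of the points $(u+1,\omega(u))$. It is nonincreasing, and its corner points are
\[
(1,1),\ (3,\tfrac12),\ (4,\tfrac13),\ (5,\tfrac14),\ \ldots
\]
In particular, $\phi(2)=3/4$.

\begin{thm}
\label{thm:shuffle}
For decentralized data shuffling with uncoded storage, $\Ksf\ge3$ and $1\le m\le\Ksf$,
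\begin{equation}
\frac{\Ksf-m}{\Ksf-1}+\phi(m)-\frac5{\sqrt\Ksf}\le\Df(m)\le\frac{\Ksf-m}{\Ksf-1}+\phi(m).
\label{eq:shuffle}
\end{equation}
With computing switches, $\Dco(2)\le5/3$.
\end{thm}

For every fixed integer $m\ge2$ and large $\Ksf$, the cut-set bound~\eqref{eq:cutset} is thus unattainable on forwarding networks. By memory sharing, computing switches are strictly better for every fixed $m\in(1,3)$ and large $\Ksf$.

The converse uses cyclic shuffles. List the servers as $k_1,\ldots,k_\Ksf$, and put $\pi(k_i)=k_{i+1}$ with indices modulo $\Ksf$. Server $k$ receives as its new batch the batch owned by $\pi(k)$. Cut the list into \emph{blocks} of $\ell$ consecutive servers, the last block possibly being shorter.

For a bit $b$, let $\Uc_b$ be the set of servers other than its owner that store it, and let $u_b=|\Uc_b|$. Call $b$ \emph{good} if
\begin{itemize}
\item[(G1)] its owner is not the first server of a block;
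\item[(G2)] no member of $\Uc_b$ lies in the block of its owner;
\item[(G3)] no $j\in\Uc_b$ has $\pi(j)\in\Uc_b$.
\end{itemize}
The following lemma is proved in Section~\ref{sub:lemma}.

\begin{lem}
\label{lem:key}
Every forwarding scheme for this shuffle satisfies
\[
\sum_k\big(|X_k|+|Y_k|\big)\ge\sum_k|\Dc_k|+\sum_{b\text{ good}}\omega(u_b).
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:shuffle}]

{\it Achievability with forwarding switches.}
We use Scheme~A of~\cite{shuffle}, which is based on the device-to-device caching code of~\cite{d2d}, and count its downloads. For an integer $0\le g\le\Ksf$, split each unit into equal parts indexed by the $g$-subsets of $[\Ksf]$. Each server stores its own batch and, permanently, every part whose index contains it. The storage is $1+g(\Ksf-1)/\Ksf$ batches, and it can be maintained from epoch to epoch.

If $g=0$, the owners send the units uncoded. If $g\ge1$, consider each set $\Sc$ of $g+1$ servers. For $k\in\Sc$, split the parts with index $\Sc\setminus\{k\}$ of the new batch of $k$ into $g$ equal fragments, labeled by $\Sc\setminus\{k\}$. Each $j\in\Sc$ multicasts to $\Sc\setminus\{j\}$ the XOR of the $g$ fragments labeled $j$. Each recipient stores all of these fragments except its own, and so decodes.

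Every server downloads at most $1-g/\Ksf$ and uploads at most $\omega(g)$. Share memory between values of $g$ with mean $\bar g=(m-1)\Ksf/(\Ksf-1)$. The download is at most $(\Ksf-m)/(\Ksf-1)$, and the upload is at most $\phi(1+\bar g)\le\phi(m)$.

{\it Converse.}
Fix the storage at some epoch. The average $\bar u$ of $u_b$ over the $\Ksf\Ssf$ bits is at most $m-1$. Choose the list $k_1,\ldots,k_\Ksf$ uniformly at random, and take $\ell=\lceil\sqrt\Ksf\rceil$.

The new owner of $b$ lacks it with probability $1-u_b/(\Ksf-1)$. Hence
\begin{equation}
\mathbb E\sum_k|\Dc_k|\ge\Ksf\Ssf\,\frac{\Ksf-m}{\Ksf-1}.
\label{eq:missing}
\end{equation}
If $m-1>\sqrt\Ksf$, then $\phi(m)\le1/\lfloor m-1\rfloor\le2/\sqrt\Ksf$. In this case~\eqref{eq:missing} and $|Y_k|\ge|\Dc_k|$ already prove the claim. So assume $m-1\le\sqrt\Ksf$.

Conditions (G1), (G2) and (G3) fail with probabilities at most
\[
\frac1\ell+\frac1\Ksf,\qquad\frac{u_b\ell}\Ksf,\qquad\frac{u_b(u_b-1)}{\Ksf-1},
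\]
respectively. Consequently,
\[
\omega(u_b)\Pr[b\text{ is not good}]\le\frac2{\sqrt\Ksf}+\frac{2+u_b}\Ksf.
\]
The average of the right side over all bits is at most $5/\sqrt\Ksf$. By convexity, the average of $\omega(u_b)$ is at least $\phi(1+\bar u)\ge\phi(m)$. Thus
\[
\mathbb E\sum_{b\text{ good}}\omega(u_b)\ge\Ksf\Ssf\Big(\phi(m)-\frac5{\sqrt\Ksf}\Big).
\]
Combine this with~\eqref{eq:missing} and Lemma~\ref{lem:key}. Some list does at least as well as the expectation, and some link carries at least the average load. This proves the lower bound in~\eqref{eq:shuffle}.

{\it Achievability with computing switches.}
We give a balanced variant of Scheme~C of~\cite{shuffle}. Split a unit owned by $i$ into $\Ksf-1$ equal pieces $x_{i,j}$, $j\ne i$, and store $x_{i,j}$ also at $j$. This uses $m=2$. When the unit moves from $i$ to $k$, server $i$ keeps the piece that $k$ used to hold, which restores the storage pattern.

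By K\"onig's edge-coloring theorem, any shuffle decomposes into $\qsf$ permutations, each involving one unit per server. Consider one of them, in which $i$ wants the unit of $\pi(i)$. Split each piece into thirds $x^1,x^2,x^3$. For every ordered pair $(i,j)$ with $i\ne j$, $j\ne\pi(i)$ and $i\ne\pi(j)$, put
\[
a=x^1_{\pi(i),j},\qquad b=x^2_{\pi(i),\pi(j)},\qquad c=x^3_{\pi(j),i}.
\]
Server $\pi(i)$ uploads $a\oplus b$, and server $\pi(j)$ uploads $b\oplus c$. The switch sends $a\oplus c$ and $b\oplus c$ to $i$, which stores $c$ and decodes $a$ and $b$. It sends $a\oplus c$ to $j$, which stores $a$ and decodes $c$. Nothing is sent to a server fixed by $\pi$.

Any other server $k$ lacks the $3(\Ksf-2)$ thirds of the pieces $x_{\pi(k),l}$ with $l\notin\{k,\pi(k)\}$. Each is delivered exactly once above, except possibly the first and last thirds for $l=\pi^{-1}(k)$ and the second third for $l=\pi^2(k)$. Server $\pi(k)$ sends these uncoded. Each link therefore carries at most
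\[
2(\Ksf-1)+3+3(\Ksf-2)=5(\Ksf-1)
\]
thirds, which is $5/3$ of a unit.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:key}}
\label{sub:lemma}

The proof credits each receiver with a share of the upload. It then shows that this credit, together with the receiver's excess download, covers the weights $\omega(u_b)$ of the good bits that it wants.

Let $\Vc_k$ be the good bits wanted by $k$, and let $\Nc_k$ be the good bits that $k$ stores but does not own. The good bits stored by $k$ form the set $\Gc_k=\Nc_k\cup\Vc_{\pi^{-1}(k)}$. For a block $\Bc$, put
\[
\Vc_\Bc=\bigcup_{k\in\Bc}\Vc_k,\quad\Nc_\Bc=\bigcup_{k\in\Bc}\Nc_k,\quad\Zc_\Bc=\Vc_\Bc\cup\Nc_\Bc.
\]
For a family $\Ac$ of blocks, let $\Zc_\Ac$ be the union of their sets $\Zc_\Bc$. The definition of a good bit has three consequences.
\begin{itemize}
\item By (G1), $\Vc_k=\emptyset$ if $k$ is last in its block, and $\Zc_\Bc$ is the set of good bits stored in $\Bc$.
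\item By (G2), $\Vc_\Bc\cap\Nc_\Bc=\emptyset$.
\item By (G2) and (G3), $\Gc_k\cap\Gc_{\pi(k)}=\emptyset$ if $k$ is not last in its block.
\end{itemize}

Decodability gives $|Y_k|\ge|\Dc_k|+H(Y_k\mid\Cc_k,\Dc_k)$. From now on, \emph{all entropies are conditioned on the bits that are not good}. As conditioning reduces entropy,
\begin{equation}
|Y_k|\ge|\Dc_k|+e_k,\qquad e_k:=H(Y_k\mid\Gc_k,\Vc_k).
\label{eq:excess}
\end{equation}
Only servers $k$ that are not last in their block receive credit. For such a server, let $P_k=Y_{k,\pi(k)}$ and $\Wc_k=\Gc_k\cup\Nc_{\pi(k)}$. For a block $\Bc$ not containing $k$, let $O_{k,\Bc}$ be the part of $Y_k$ that comes from $\Bc$.

{\it Step 1: Crediting the upload.}
Order the blocks uniformly at random. Fix a block $\Bc$, and let $X_\Bc$ be the uploads of its servers. Reveal $\Vc_\Bc$ first. Then visit the other blocks in the random order. On visiting $\Bc'$, reveal $\Nc_{\Bc'}$ and then the sets $\Vc_k$, $k\in\Bc'$, in list order. We apply the chain rule to $H(X_\Bc)$ along this sequence.

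The first term is
\[
I(X_\Bc;\Vc_\Bc)\ge\sum_{k\in\Bc}I(P_k;\Vc_k),
\]
where the sum omits the last server of $\Bc$. Next take $k\in\Bc'$, and let $\Ac$ be the blocks other than $\Bc$ that precede $\Bc'$. The bits revealed before $\Vc_k$ include $\Wc_k\cup\Zc_\Ac$, and the remaining ones lie outside $\Vc_k$. By~\eqref{eq:mono}, the term of $\Vc_k$ is at least $I(O_{k,\Bc};\Vc_k\mid\Wc_k,\Zc_\Ac)$.

Exchanging $\Bc$ and $\Bc'$ preserves the distribution of the order. It turns $\Ac$ into the family $\Ac_{k,\Bc}$ of blocks that precede $\Bc$ and do not contain $k$. Taking expectations and summing over $\Bc$, we obtain $\sum_k|X_k|\ge\sum_k\gamma_k$, where
\[
\gamma_k=I(P_k;\Vc_k)+\sum_{\Bc\not\ni k}\mathbb E\,I(O_{k,\Bc};\Vc_k\mid\Wc_k,\Zc_{\Ac_{k,\Bc}}).
\]
In view of~\eqref{eq:excess}, it remains to prove that
\begin{equation}
\gamma_k+e_k\ge\sum_{b\in\Vc_k}\omega(u_b).
\label{eq:goal}
\end{equation}
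We fix $k$ and drop it from the notation. Sums over $\Bc$ run over the blocks not containing $k$, and $O=(O_\Bc)_\Bc$.

{\it Step 2: Charging interference to the download.}
The set $\Zc_{\Ac_\Bc}$ determines the strings $O_{\Bc'}$ of all blocks $\Bc'\in\Ac_\Bc$. So, for every order of the blocks,
\[
\sum_\Bc H(O_\Bc\mid\Wc,\Vc,\Zc_{\Ac_\Bc})\le H(O\mid\Wc,\Vc)\le H(O\mid P,\Gc,\Vc).
\]
The last step holds because $\Gc\subseteq\Wc$ and $P$ is a function of $\Vc\cup\Wc$.

The pair $(P,\Vc)$ is a function of $\Gc_{\pi(k)}$, which is disjoint from $\Gc$. Hence
\[
I(P;\Vc)=I(P;\Vc\mid\Gc)=H(P\mid\Gc)-H(P\mid\Gc,\Vc).
\]
The two interference terms add up to $H(P,O\mid\Gc,\Vc)\le e$. Expanding each mutual information in $\gamma$ therefore gives
\begin{equation}
\gamma+e\ge H(P\mid\Gc)+\sum_\Bc\mathbb E\,H(O_\Bc\mid\Wc,\Zc_{\Ac_\Bc}).
\label{eq:step2}
\end{equation}

{\it Step 3: Counting the wanted bits.}
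Let $\Jc$ be the good bits outside $\Vc$, so that $\Gc\subseteq\Wc\subseteq\Jc$. Write $\omega_b=\omega(u_b)$, and sort $\Vc$ so that $\omega_b$ is nondecreasing. For a function $Y$ of the data, define
\[
\eta_b(Y)=I(Y;b\mid\Jc,\text{the bits of $\Vc$ before }b).
\]
For every $\Sc\subseteq\Vc$, the chain rule and~\eqref{eq:mono} give
\begin{equation}
H(Y\mid\Jc,\Vc\setminus\Sc)\ge\sum_{b\in\Sc}\eta_b(Y),
\label{eq:chain}
\end{equation}
with equality if $\Sc$ is a final segment of $\Vc$.

If $\Bc$ does not store $b$, then $\eta_b(O_\Bc)=0$. If it does, then $b\notin\Zc_{\Ac_\Bc}$ exactly when $\Bc$ comes first among the blocks that store $b$ and do not contain $k$. There are at most $u_b$ such blocks, so this event has probability at least $\omega_b$. Apply~\eqref{eq:chain} with $\Sc=\Vc\setminus\Zc_{\Ac_\Bc}$ to get
\[
\mathbb E\,H(O_\Bc\mid\Wc,\Zc_{\Ac_\Bc})\ge\sum_{b\in\Vc}\omega_b\,\eta_b(O_\Bc).
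\]
Since $\omega_b\le1$, we also have
\[
H(P\mid\Gc)\ge H(P\mid\Jc)\ge\sum_{b\in\Vc}\omega_b\,\eta_b(P).
\]
With $\eta_b=\eta_b(P)+\sum_\Bc\eta_b(O_\Bc)$, inequality~\eqref{eq:step2} thus yields $\gamma+e\ge\sum_b\omega_b\eta_b$.

Finally, let $\Sc$ be a final segment of $\Vc$. By (G2), no server in the block of $k$ other than $\pi(k)$ stores a bit of $\Vc$. Given $\Jc$, server $k$ must therefore decode $\Vc$ from $(P,O)$. By subadditivity and the equality case of~\eqref{eq:chain},
\[
|\Sc|\le H(P,O\mid\Jc,\Vc\setminus\Sc)\le\sum_{b\in\Sc}\eta_b.
\]
The nondecreasing weights $\omega_b$ are a nonnegative combination of indicators of final segments. Hence $\sum_b\omega_b\eta_b\ge\sum_b\omega_b$, which proves~\eqref{eq:goal} and the lemma.\hfill$\blacksquare$

\subsection{Discussions}

\paragraph*{The owner's copy}
A bit stored at $j\ge2$ servers has weight $1/j$ in the bus converses of~\cite{li,shuffle}. In Lemma~\ref{lem:key} its weight is $1/(j-1)$, so the owner's copy contributes nothing to the coding gain. If every bit has exactly one copy besides the owner's, the proof gives a load of $2-O(\Ksf^{-1/2})$, which is asymptotically the uncoded load. The pattern $(a,b,c)$ illustrates why. It saves one upload out of three, but a forwarding switch must deliver both packets to both receivers, which costs one extra download.

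\paragraph*{Scope}
The converses assume one round of transmission, as in~\cite{wjc,shuffle}, and do not cover servers that relay what they have received. Theorem~\ref{thm:shuffle} does not cover coded storage. The example in Theorem~\ref{thm:ball} is asymptotic, and its bounds become informative only for very large $\Ksf$. We do not determine $\Dco(m)$, nor whether computing switches help asymptotically for $m\ge3$.

\section{Conclusions}
\label{sec:conclusion}
We studied when the gain of one-round coded computing carries over from a bus to a network of forwarding switches. With a prescribed placement, a polynomial bus gain can be lost entirely, and the worst-case price of forwarding is exactly a factor of two in max-link load. For decentralized data shuffling with uncoded storage, we found the optimal forwarding load up to an additive $5/\sqrt\Ksf$. In both converses the key step is to charge the packets that cancel interference to the link of the server that needs them.

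\end{document}
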